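\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\CC}{\mathcal{C}}
\newcommand{\NP}{\mbox{{\sf NP}}}
\newcommand{\PP}{\mbox{{\sf P}}}
\newcommand{\PPAD}{\mbox{{\sf PPAD}}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\vote}{\mathrm{vote}}

\title{Popularity under Non-Laminar Classifications by Raising the Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study many-to-one matchings in which applicants rank posts, possibly with ties, and posts place upper quotas on classes of applicants. A popular matching need not exist, and the problem is \NP-hard when the classes are not laminar. We ask how far the quotas must be raised before some matching wins or ties a vote against every matching that obeys the \emph{original} quotas.

Suppose that each edge is subject to at most $\Delta$ quotas. We show that raising every quota $q$ to $2q+\Delta-1$ always suffices, and that with $3q+\Delta-1$ such a matching can be found in polynomial time. More generally, call a matching $\rho$-popular if no feasible matching outvotes it by a ratio greater than $\rho$. Up to rounding and the same additive term, scaling the quotas by $1+1/\rho$ guarantees a $\rho$-popular matching, no smaller factor does, and the factor $1+2/\rho$ is attainable in polynomial time.

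At the optimal factor there is a dichotomy. For laminar classes it is attained in polynomial time, with no additive term. For non-laminar classes, attaining it is \PPAD-hard for every fixed rational $\rho>0$, even with strict preferences and $\Delta\le 7$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance consists of a set $A$ of applicants, a set $P$ of posts and a set $E\subseteq A\times P$ of edges. Each applicant $a$ ranks the set $E_a$ of its edges, with ties allowed, and prefers any of them to being unmatched. Each post has a \emph{classification}, which is a family of sets of its edges, called \emph{classes}. A class $C$ has a positive integer quota $q(C)$. We treat the quota of a post as the quota of the class of all its edges. Let $\CC$ be the family of all classes, and let $\Delta$ be the largest number of classes that contain a common edge. A \emph{matching} is a set of edges with at most one edge per applicant.

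\begin{definition}
A matching $M$ is a \emph{$(c,b)$-matching} if $|M\cap C|\le\lceil c\,q(C)\rceil+b$ for all $C\in\CC$. A $(1,0)$-matching is called \emph{feasible}.
\end{definition}

For matchings $M$ and $N$, let $\phi(N,M)$ be the number of applicants who strictly prefer $N$ to $M$.

\begin{definition}
Let $\rho>0$. A matching $M$, feasible or not, is \emph{$\rho$-popular} if $\phi(N,M)\le\rho\,\phi(M,N)$ for every feasible matching $N$.
\end{definition}

The feasible $1$-popular matchings are the popular matchings of Abraham et al.~\cite{AIKM07}. The parameter $\rho$ corresponds to McCutchen's unpopularity factor~\cite{McC08}.

A classification is \emph{laminar} if any two of its classes are nested or disjoint. Nasre, Nimbhorkar and Pulath~\cite{NNP18} showed that for laminar classifications a popular matching can be found in polynomial time whenever one exists, and that the problem is \NP-hard otherwise. This leaves two difficulties. Many natural classifications are not laminar: an instructor who limits enrolment both by department and by year already has crossing classes. Also, even without classes, every feasible matching may have a very large unpopularity factor.

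Quotas can often be stretched, so it is natural to ask what extra capacity buys. Connor et al.~\cite{CLN25} and Kavitha, Matuschke and Schmidt-Kraepelin~\cite{KMS26} showed that doubling the capacities restores popularity in house allocation. The latter paper allows matroid constraints, and hence laminar classes. It proves that every Pareto-optimal pair of feasible matchings works.

Pareto optimality is of no help once classes cross. In Figure~\ref{fig:ex}, matching $a_1$ and $a_2$ is Pareto-optimal for the doubled quotas. It loses by $k$ votes to $2$ against the feasible matching of $b_1,\dots,b_k$. However, matching $a_1,b_1,\dots,b_k$ respects the doubled quotas and is $1$-popular. We show that a good choice of this kind always exists, up to an additive term.

\begin{figure}[ht]
\centering
\begin{tabular}{c@{\qquad\qquad}c}
$a_1,a_2\ :\ p$ & $C_i=\{(a_1,p),(a_2,p),(b_i,p)\}$ for $i=1,\dots,k$\\
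$b_1,\dots,b_k\ :\ p$ & $q(C_i)=1$, \quad $q(p)=k+2$\\[4pt]
{\bf Preferences} & {\bf Classes and quotas}
\end{tabular}
\caption{An instance with one post and $k\ge3$ crossing classes.}
\label{fig:ex}
\end{figure}

\subsection{Our Contribution}

The first two theorems hold for all classifications.

\begin{theorem}\label{thm:alg}
Given an instance and a rational $\rho>0$, a $\rho$-popular $(1+2/\rho,\,\Delta-1)$-matching can be computed in deterministic polynomial time.
\end{theorem}

\begin{theorem}\label{thm:exist}
For every $\rho>0$, every instance has a $\rho$-popular $(1+1/\rho,\,\Delta-1)$-matching. The factor is optimal: for all $c<1+1/\rho$ and all $b$, some instance with $\Delta=1$ has no $\rho$-popular $(c,b)$-matching.
\end{theorem}

For $\rho=1$ the new quotas are $3q+\Delta-1$ and $2q+\Delta-1$. Small increases are useful too. Apart from rounding and the additive term, an $\varepsilon$ fraction of extra capacity gives $\rho=1/\varepsilon$, and it gives $\rho=2/\varepsilon$ in polynomial time.

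Laminarity thus plays no role in the value of the optimal factor. It does matter for computation.

\begin{theorem}\label{thm:lam}
If all classifications are laminar, a $\rho$-popular $(1+1/\rho,\,0)$-matching is obtained by one minimum-cost flow computation.
\end{theorem}

\begin{theorem}\label{thm:ppad}
Fix a rational $\rho>0$ and an integer $b\ge6$, and consider instances with strict preferences and $\Delta\le7$.
\begin{enumerate}
\item[(i)] Finding a $\rho$-popular $(1+1/\rho,\,b)$-matching is \PPAD-hard.
\item[(ii)] If the PCP conjecture for \PPAD\ holds, then there is a constant $c'>1+1/\rho$ such that finding a $\rho$-popular $(c',b)$-matching is \PPAD-hard.
\end{enumerate}
\end{theorem}

The conjecture is due to Babichenko, Papadimitriou and Rubinstein~\cite{BPR16}, and we state it in Section~\ref{sec:hard}. A proof has been announced in a recent preprint~\cite{OAI26}. Nothing other than part (ii) depends on it.

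Finally, $\Delta-1$ cannot be replaced by a constant in Theorem~\ref{thm:exist} when $\rho>1$. Unless $\PP=\NP$, the same is true of Theorem~\ref{thm:alg} when $\rho\ge1$.

\begin{theorem}\label{thm:add}
Fix $\rho\ge1$, $c\ge1$ and an integer $b\ge0$.
\begin{enumerate}
\item[(i)] If $c<2$, some instance has no $\rho$-popular $(c,b)$-matching.
\item[(ii)] Finding a $\rho$-popular $(c,b)$-matching is \NP-hard, even for instances with one post, where one always exists.
\end{enumerate}
\end{theorem}

We do not determine the best dependence on $\Delta$, nor the best factor between $1+1/\rho$ and $1+2/\rho$ that is attainable in polynomial time.

\medskip
\noindent{\bf Related work:}
Huang~\cite{Hua10} introduced classifications for stable matchings. Kamiyama~\cite{Kam17} studied popular matchings with a matroid at each post. Sankar et al.~\cite{SLNN21} gave approximation algorithms for the largest feasible matching under non-laminar classes.

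The closest results to ours are those of \cite{CLN25,KMS26}. In particular, a polynomial-time algorithm for the case $\rho=1$ of Theorem~\ref{thm:lam} follows from \cite{KMS26}. Those papers build on Condorcet winning sets~\cite{ELS15}. In an election with strict rankings, such a set of six candidates~\cite{CLRVW25}, and in fact of five~\cite{SNL25}, always exists. These two theorems do not apply directly here, since an applicant is indifferent between all matchings that give it the same post. Small changes of quotas have also been used to restore stability under two-sided preferences~\cite{NV18,Csa25}.

\medskip
\noindent{\bf Our technique:}
We put a price on each class. Given the prices, a single linear inequality certifies that a matching is $\rho$-popular, in the manner of the dual certificates of \cite{KMN11}. The rounding method of Kir\'aly, Lau and Singh~\cite{KLS12} preserves this inequality, so it suffices to satisfy it fractionally.

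We show that a competitive equilibrium from equal incomes satisfies it at the optimal factor. Such equilibria were brought to combinatorial assignment by Budish~\cite{Bud11}. For the algorithm we use random incomes, as do Nguyen, Teytelboym and Vardi~\cite{NTV25} and Song, Nguyen and Lin~\cite{SNL25}. When the income is uniform on an interval starting at zero, the equilibrium solves a convex quadratic program. The reason is the same symmetry that underlies stable lotteries~\cite{CJMW20}. We then discard the purchases made at low incomes and prove that the rest satisfies the inequality.

For the hardness result we prove a converse: in suitable instances, \emph{every} $\rho$-popular matching at the optimal factor yields approximate equilibrium prices. This is akin to Vind's theorem on blocking coalitions of prescribed size~\cite{Vin72}. Encoding a circuit in prices follows Othman, Papadimitriou and Rubinstein~\cite{OPR16}.

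\medskip
\noindent{\em Organization of the paper:}
Section~\ref{sec:prices} develops the certificates and their rounding. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}, and Section~\ref{sec:opt} proves Theorems~\ref{thm:exist} and~\ref{thm:lam}. Theorems~\ref{thm:ppad} and~\ref{thm:add} are proved in Section~\ref{sec:hard}.

\section{Prices and popularity}\label{sec:prices}

Add to each $E_a$ a \emph{last resort} edge, which is ranked strictly last and lies in no class. A matching now has exactly one edge per applicant. We write $x(F)=\sum_{e\in F}x_e$. A \emph{fractional matching} is a vector $x\ge0$ with $x(E_a)=1$ for all $a\in A$.

\subsection{Construction of certificates}

Fix $\rho>0$. For $e,e'\in E_a$, let $\vote(e',e)$ be $1$, $0$ or $-\rho$ according as $e'$ is better than, tied with, or worse than $e$. Given prices $\pi_C\ge0$ for $C\in\CC$, put
\[
\pi(e)=\sum_{C\ni e}\pi_C,\qquad
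\pi\cdot q=\sum_{C\in\CC}\pi_C\,q(C),\qquad
\gamma(e)=\min_{e'\in E_a}\bigl(\pi(e')-\vote(e',e)\bigr)\quad(e\in E_a).
\]
Taking $e'$ to be the last resort shows that $\gamma(e)\le\rho$. Let $\gamma(M)=\sum_{e\in M}\gamma(e)$.

\begin{lemma}\label{lem:cert}
For every matching $M$ and every feasible matching $N$,
\[
\phi(N,M)-\rho\,\phi(M,N)\le\pi\cdot q-\gamma(M).
\]
\end{lemma}
\begin{proof}
If an applicant has the edge $e$ in $M$ and $e'$ in $N$, then $\vote(e',e)\le\pi(e')-\gamma(e)$. Sum over the applicants, and use $\sum_{e'\in N}\pi(e')=\sum_C\pi_C|N\cap C|\le\pi\cdot q$.
\qed
\end{proof}

\begin{definition}
A fractional matching $x$ and prices $\pi$ form a \emph{$c$-certificate} if $x(C)\le c\,q(C)$ for all $C\in\CC$, $\gamma(e)\ge0$ whenever $x_e>0$, and $\sum_e x_e\gamma(e)\ge\pi\cdot q$.
\end{definition}

\subsection{Rounding a certificate}

The next lemma is the partition matroid case of a theorem of \cite{KLS12}. We include its short proof.

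\begin{lemma}\label{lem:kls}
Let $x$ be a fractional matching, let $w$ be any edge weights, and let $Q(C)\ge x(C)$ be integers. The support of $x$ contains a matching $M$ with $w(M)\ge\sum_e w_ex_e$ and $|M\cap C|\le Q(C)+\Delta-1$ for all $C$. For rational data, $M$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Freeze the zero coordinates of $x$, and initially retain all classes. Repeat the following round. Replace $x$ by a maximum-weight vertex of the polytope of fractional matchings that agree with the frozen coordinates and satisfy $x(C)\le Q(C)$ for the retained classes. Freeze all integral coordinates. Discard every class with at most $Q(C)+\Delta-1$ non-zero coordinates.

The weight never decreases, and a discarded class will satisfy the required bound. So it suffices to show that a round discards a class whenever the set $F$ of fractional coordinates is non-empty.

Suppose it does not. Then every retained class has $\sum_{e\in C\cap F}(1-x_e)\ge\Delta$. Summing over these classes shows that there are at most $|F|-x(F)$ of them, with equality only if every edge of $F$ lies in exactly $\Delta$ of them. Exactly $x(F)$ applicants have an edge in $F$. Since $x$ is a vertex, the rows of these applicants and classes, restricted to $F$, have rank $|F|$. Hence equality holds and the rows are linearly independent. But then the class rows sum to $\Delta$ times the sum of the applicant rows, a contradiction.
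\qed
\end{proof}

\begin{corollary}\label{cor:round}
A $c$-certificate yields a $\rho$-popular $(c,\Delta-1)$-matching, in polynomial time if the data are rational.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:kls} with $w=\gamma$ and $Q(C)=\lceil c\,q(C)\rceil$, and then Lemma~\ref{lem:cert}.
\qed
\end{proof}

When $\Delta$ is large, independent rounding is better. The following lemma can replace Corollary~\ref{cor:round} in the proofs of Theorems~\ref{thm:alg} and~\ref{thm:exist}.

\begin{lemma}\label{lem:rand}
Fix $c$ and a rational $\rho$, and let $n=|A|+|\CC|$. A $c$-certificate yields a $\rho$-popular matching $M$ with $|M\cap C|\le c\,q(C)+O(\sqrt{q(C)\log n}+\log n)$ for all $C$, in expected polynomial time if the data are rational.
\end{lemma}
\begin{proof}
Write $\rho=k/k'$ with positive integers $k,k'$. Let the applicants choose their edges independently according to $x$. The variable $Z=k'\gamma(M)$ lies in $[0,k|A|]$, so $Z>\mathbb{E}Z-1$ with probability at least $1/(k|A|+1)$. In that event, Lemma~\ref{lem:cert} shows that the integer $k'\phi(N,M)-k\phi(M,N)$ is less than $1$ for all feasible $N$. Thus $M$ is $\rho$-popular. By the Chernoff and union bounds, the stated bounds on the classes fail with probability at most $1/(2k|A|+2)$. Both events can be checked, so we repeat until we succeed.
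\qed
\end{proof}

\section{Algorithm for arbitrary classifications}\label{sec:alg}

In this section $c=1+2/\rho$ and $\kappa=(1+\rho)c$. Informally, each applicant receives an income $t\in[0,2+\rho]$ and buys the best edge it can afford. The variable $y_e$ is the length of the set of incomes at which $e$ is bought. For $e\in E_a$, let $Y(e)$ be the sum of $y_{e'}$ over all $e'\in E_a$ that are at least as good as $e$. Consider the program
\begin{equation}\label{eq:qp}
\begin{aligned}
\text{minimize}\quad & \sum_e y_e\bigl(Y(e)-2-\rho\bigr)+\kappa\,\pi\cdot q\\
\text{subject to}\quad & \pi(e)+Y(e)\ge 2+\rho \quad\text{for all } e,\\
& y(C)\le\kappa\,q(C)\quad\text{for all } C\in\CC,\qquad y\ge0,\quad \pi\ge0 .
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:qp}
Program \eqref{eq:qp} is convex and has an optimal solution. Every optimal solution satisfies:
\begin{enumerate}
\item[(a)] $\pi(e)=2+\rho-Y(e)$ whenever $y_e>0$;
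\item[(b)] $y(C)=\kappa\,q(C)$ whenever $\pi_C>0$;
\item[(c)] $y(E_a)=2+\rho$ for all $a\in A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m_i$ be the total value of $y$ on the rank-$i$ edges of $a$. For every real vector $y$,
\[
\sum_{e\in E_a}y_eY(e)=\sum_{j\le i}m_im_j=\frac12\Bigl(\sum_i m_i\Bigr)^2+\frac12\sum_i m_i^2\ \ge\ 0 .
\]
So the objective is convex. It can be rewritten as
\begin{equation}\label{eq:gap}
\sum_e y_e\bigl(\pi(e)+Y(e)-2-\rho\bigr)+\sum_C\pi_C\bigl(\kappa\,q(C)-y(C)\bigr).
\end{equation}
With $z=(y,\pi)$, the constraints have the form $z\ge0$, $Wz+d\ge0$, and \eqref{eq:gap} equals $z^{\top}(Wz+d)$. Here $z^{\top}Wz=\sum_ey_eY(e)\ge0$ for all real $z$. The constraints are satisfiable: put $2+\rho$ on every last resort and on every price, and $0$ elsewhere.

For a matrix $W$ with $z^{\top}Wz\ge0$ for all $z$, a satisfiable system of this form has a solution with $z^{\top}(Wz+d)=0$ \cite[Theorem 3.1.2]{CPS92}. All terms of \eqref{eq:gap} are non-negative, so they all vanish at an optimum. This gives (a) and (b).

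The constraint of the last resort gives $y(E_a)\ge2+\rho$. Applying (a) to a worst edge of $a$ with $y_e>0$ gives the reverse inequality.
\qed
\end{proof}

Algorithm~\ref{alg:main} keeps only the purchases made at incomes above $1$.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Compute an optimal solution $(y,\pi)$ of \eqref{eq:qp}, and set $x=0$.
\FOR{each applicant $a$ and each $e\in E_a$ with $y_e>0$}
\STATE Let $l=2+\rho-Y(e)$, and let $h=l+y(\{e'\in E_a : \rank(e')=\rank(e)\})$.
\STATE Let $s$ be the length of $(l,h]\cap(1,2+\rho]$, and set $x_e=\dfrac{y_e}{h-l}\cdot\dfrac{s}{1+\rho}$.
\ENDFOR
\STATE Round $(x,\pi)$ by Corollary~\ref{cor:round}, and return the resulting matching.
\end{algorithmic}
\caption{A $\rho$-popular $(1+2/\rho,\Delta-1)$-matching}
\label{alg:main}
\end{algorithm}

\subsection{Popularity of the output}

Let $\psi(t)=\min\{\max\{t-1,0\},\rho\}$. We compare each interval $(l,h]$ with an integral of $\psi$.

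\begin{lemma}\label{lem:interval}
Let $0\le l<h$, let $s$ be the length of $(l,h]\cap(1,\infty)$, and let $g=\min\{h-1,l,\rho\}$. Then
\[
c\,s\,g-(h-l)\,l\ \ge\ \int_l^h\bigl(c\,\psi(t)-t\bigr)\,dt .
\]
Moreover, $\int_0^{2+\rho}(c\,\psi(t)-t)\,dt=0$.
\end{lemma}
\begin{proof}
We first show that $G(d)=d^2/2-c\int_0^d\psi(t)\,dt$ is non-negative for $d\ge0$. This is clear for $d\le1$. For $1<d\le1+\rho$ we have $2G(d)=d^2-c(d-1)^2$, and $(d/(d-1))^2\ge(1+1/\rho)^2\ge c$. For $d\ge1+\rho$,
\[
G(d)=\frac{d^2}{2}-(2+\rho)\Bigl(d-1-\frac\rho2\Bigr)=\frac{(d-2-\rho)^2}{2}.
\]
In particular $G(2+\rho)=0$, which is the second assertion.

Next, $\psi(t)\le g+\psi(t-l)$ for all $t\in(l,h]$ with $t>1$. Indeed, if $g$ equals $h-1$ or $\rho$, then $\psi(t)\le g$. If $g=l$, the inequality holds because $\psi$ is $1$-Lipschitz. Since $\psi$ is non-negative and vanishes for $t\le1$,
\[
c\int_l^h\psi(t)\,dt\ \le\ c\,s\,g+c\int_0^{h-l}\psi(t)\,dt\ \le\ c\,s\,g+\frac{(h-l)^2}{2}.
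\]
Now subtract $\int_l^h t\,dt=(h-l)\,l+(h-l)^2/2$.
\qed
\end{proof}

\begin{lemma}\label{lem:algcert}
The pair $(x,\pi)$ computed by Algorithm~\ref{alg:main} is a $c$-certificate.
\end{lemma}
\begin{proof}
Fix an applicant $a$. Each rank of $a$ on which $y$ is non-zero has one interval $(l,h]$. By Lemma~\ref{lem:qp}(c), these intervals partition $(0,2+\rho]$. Their values of $s$ therefore sum to $1+\rho$, and $x(E_a)=1$. Also $x\le y/(1+\rho)$, so $x(C)\le c\,q(C)$ for every class.

Let $e\in E_a$ have $y_e>0$ and interval $(l,h]$. Lemma~\ref{lem:qp}(a) gives $\pi(e)=l$. By the constraints of \eqref{eq:qp}, an edge tied with $e$ costs at least $l$, and a better edge costs at least $h$. A worse edge costs at least $0$. Hence $\gamma(e)\ge\min\{h-1,l,\rho\}=g$. If $x_e>0$, then $h>1$ and so $\gamma(e)\ge0$.

Summing Lemma~\ref{lem:interval} over the intervals of $a$ gives
\[
\kappa\sum_{e\in E_a}x_e\gamma(e)\ \ge\ \sum_{(l,h]}c\,s\,g\ \ge\ \sum_{(l,h]}(h-l)\,l\ =\ \sum_{e\in E_a}y_e\pi(e).
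\]
Summed over all applicants, the right side is $\sum_C\pi_C\,y(C)$. By Lemma~\ref{lem:qp}(b), this equals $\kappa\,\pi\cdot q$.
\qed
\end{proof}

\noindent{\bf Running time:}
Program \eqref{eq:qp} has $O(|A|+|E|+|\CC|)$ variables and constraints. An exact rational optimum of a convex quadratic program can be computed in polynomial time~\cite{KTK80}. The rounding solves at most $|\CC|+1$ linear programs. With Lemma~\ref{lem:algcert} and Corollary~\ref{cor:round}, this proves Theorem~\ref{thm:alg}.

\section{The optimal factor}\label{sec:opt}

In this section $c=1+1/\rho$, and every applicant has income $1+\rho$. An edge $e\in E_a$ is \emph{demanded} at prices $\pi$ if
\begin{itemize}
\item $\pi(e)\le1+\rho$,
\item every edge of $a$ that is better than $e$ costs at least $1+\rho$, and
\item every edge of $a$ that is tied with $e$ costs at least $\pi(e)$.
\end{itemize}
Every applicant has a demanded edge: among its best edges of price at most $1+\rho$, take a cheapest one.

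\begin{lemma}\label{lem:demand}
Let $x$ be a fractional matching supported on demanded edges, with $x(C)\ge c\,q(C)$ whenever $\pi_C>0$. Then $\gamma\ge0$ on the support of $x$, and $\sum_ex_e\gamma(e)\ge\pi\cdot q$.
\end{lemma}
\begin{proof}
A demanded edge has $\gamma(e)\ge\min\{\rho,\pi(e)\}$. This is at least $\pi(e)/c$, because $\pi(e)\le1+\rho=c\rho$. Therefore $\sum_ex_e\gamma(e)\ge\frac1c\sum_C\pi_C\,x(C)\ge\pi\cdot q$.
\qed
\end{proof}

\subsection{Existence and tightness}

\begin{lemma}\label{lem:eq}
Every instance has a $c$-certificate.
\end{lemma}
\begin{proof}
Let $X$ be the polytope of fractional matchings and let $\Pi=[0,2+\rho]^{\CC}$. Map $(x,\pi)\in X\times\Pi$ to the set of all $(x',\pi')\in X\times\Pi$ such that $x'$ is supported on edges demanded at $\pi$, and $\pi'$ maximizes $\sum_C\pi'_C\,(x(C)-c\,q(C))$. These sets are non-empty and convex. The map has a closed graph, since the prices at which a given edge is demanded form a closed set. By Kakutani's theorem it has a fixed point $(x,\pi)$.

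If $x(C)>c\,q(C)$, then $\pi_C=2+\rho$. No edge of $C$ is then demanded, so $x(C)=0$, a contradiction. If $x(C)<c\,q(C)$, then $\pi_C=0$. Now apply Lemma~\ref{lem:demand}.
\qed
\end{proof}

With Corollary~\ref{cor:round}, this proves the first part of Theorem~\ref{thm:exist}. For lower bounds we use the following consequence of $\phi(M,N)\le|A|-\phi(N,M)$. If $M$ is $\rho$-popular and $N$ is feasible, then
\begin{equation}\label{eq:share}
\phi(N,M)\le\frac{\rho}{1+\rho}\,|A| .
\end{equation}

\begin{lemma}\label{lem:tight}
For every integer $q\ge1$ there is an instance with $\Delta=1$ and all quotas equal to $q$, in which every $\rho$-popular matching assigns at least $\lceil cq\rceil$ applicants to some post.
\end{lemma}
\begin{proof}
Let $Q=\lceil cq\rceil-1$, so that $q\le Q<cq$. Take $(m+1)Q$ applicants, all with the strict list $p_1,\dots,p_m$. Let $M$ assign at most $Q$ applicants to each post. Sort the applicants from best off to worst off in $M$, and cut the sequence into $m+1$ blocks of size $Q$. Everyone in block $i+1$ prefers $p_i$ to its outcome in $M$. Give $p_i$ to $q$ of them, for each $i\le m$. This feasible matching is preferred by $mq$ applicants. For large $m$ we have $mq>(m+1)Q/c$, which violates \eqref{eq:share}.
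\qed
\end{proof}

Taking $q$ large completes the proof of Theorem~\ref{thm:exist}.

\subsection{Laminar classifications}

We now prove Theorem~\ref{thm:lam}. We may assume that the classes are distinct sets. Minimize $\sum_e\rank(e)\,x_e$ over the fractional matchings with $x(C)\le\lceil c\,q(C)\rceil$ for all $C$. This is a minimum-cost flow problem in the network of classification trees of \cite{NNP18}: each applicant sends one unit along one of its edges, and then through the chain of classes containing that edge to the sink. Hence there is an integral optimum $M$.

Let $\lambda_C\ge0$ be optimal dual values for the class constraints, and let $\lambda(e)=\sum_{C\ni e}\lambda_C$. By complementary slackness, every class with $\lambda_C>0$ is full, and the edge of $a$ in $M$ minimizes $\rank(e)+\lambda(e)$ over $E_a$.

Give the price $1+\rho$ to the inclusion-maximal classes with $\lambda_C>0$, and the price $0$ to all others. By laminarity the priced classes are disjoint. So $\pi(e)=1+\rho$ if $\lambda(e)>0$, and $\pi(e)=0$ otherwise. Let $e\in M$. A better edge $e'$ of the same applicant has $\lambda(e')>\lambda(e)\ge0$, and a tied edge has $\lambda(e')\ge\lambda(e)$. Thus $e$ is demanded. By Lemmas~\ref{lem:demand} and~\ref{lem:cert}, $M$ is $\rho$-popular.

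\medskip
\noindent{\bf Remark:}
The upper bounds in Theorems~\ref{thm:alg} and~\ref{thm:exist} never use that the edges of a class share a post. They therefore also hold for quotas common to several posts. They extend as well to applicants who may take up to $k$ posts, provided that each applicant ranks an explicit list of acceptable sets of posts and casts one vote. Treat each listed set as one edge. When every class belongs to a single post, this gives the same factors with the additive term $k\Delta-1$.

\section{Hardness for non-laminar classifications}\label{sec:hard}

A \emph{generalized circuit} has variables with values in $[0,1]$, and gates with at most two inputs. Each variable is the output of at most one gate, and cycles are allowed. A gate is \emph{$\varepsilon$-satisfied} if its output is within $\varepsilon$ of the value prescribed below, whenever a value is prescribed.
\begin{itemize}
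\item Arithmetic gates prescribe $\zeta$, $\zeta a$, $a$, $a\oplus a'=\min\{1,a+a'\}$ or $a\ominus a'=\max\{0,a-a'\}$, where $\zeta\in[0,1]$.
\item A comparison gate prescribes $1$ if $a<a'-\varepsilon$, and $0$ if $a>a'+\varepsilon$.
\item AND, OR and NOT gates prescribe their Boolean value when it is determined by the inputs that lie within $\varepsilon$ of $0$ or $1$.
\end{itemize}
Rubinstein~\cite{Rub18} proved that $\varepsilon$-satisfying all gates is \PPAD-hard for some constant $\varepsilon\in(0,1/2)$. The \emph{PCP conjecture for \PPAD}~\cite{BPR16}, in the weak form that we need, says that for some constants $\varepsilon\in(0,1/2)$ and $\theta_0>0$ it is \PPAD-hard to $\varepsilon$-satisfy all but a $\theta_0$ fraction of the gates.

We first pass to a single kind of gate; a similar simplification appears in \cite{FGHLP23}. A \emph{system} is a loopless digraph on a node set $V$ in which every node $v$ has a set $I(v)$ of at most two in-neighbors. A vector $z\in[0,1]^V$ \emph{$\eta$-satisfies} $v$ if
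\[
\Bigl|\,z_v-\max\Bigl\{0,\,1-\sum_{w\in I(v)}z_w\Bigr\}\Bigr|\le\eta .
\]

\begin{lemma}\label{lem:system}
For some constant $\eta_0>0$, it is \PPAD-hard to $\eta_0$-satisfy all nodes of a system. Under the PCP conjecture for \PPAD, there are positive constants $\eta_0,\theta,D$ for which it is \PPAD-hard to $\eta_0$-satisfy all but a $\theta$ fraction of the nodes of a system with out-degrees at most $D$.
\end{lemma}
\begin{proof}
A node with no input computes $1$, and a node with one input computes $1-a$. Two negations make a copy, which lets us avoid loops and repeated inputs. We obtain $\oplus$ and $\ominus$ from
\[
a\oplus a'=1-\max\{0,1-a-a'\},\qquad a\ominus a'=\max\{0,1-(1-a)-a'\}.
\]
Fix an integer $k\ge4/\min\{\varepsilon,1/2-\varepsilon\}$. To compute $a/k$, build the cycle $t=a\ominus(t\oplus\dots\oplus t)$ with $k-1$ summands. The difference of the two sides has slope at least $1$ in $t$ and vanishes at $a/k$. So the error in $t$ is $O(k\eta_0)$.

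Sums of copies of $a/k$ or of $1/k$ give $\zeta a$ and $\zeta$ to within $1/k$. The $k$-fold sum of $a'\ominus a$ implements comparison. For the Boolean gates, compare $1/2$ with $\max\{a,a'\}=a\oplus(a'\ominus a)$, with $\min\{a,a'\}=a\ominus(a\ominus a')$, or with $1-a$.

Each gate thus becomes a gadget with $O(k)$ nodes and accumulated error $O(k^2\eta_0)$. For a small enough constant $\eta_0$, the gate is $\varepsilon$-satisfied whenever all nodes of its gadget are $\eta_0$-satisfied. A variable that is the output of no gate is fixed to $1$, and each gadget that reads it gets a private node with no input. This proves the first claim.

For the second claim, also fix in this way every variable read by more than $4/\theta_0$ gates, and abandon the gate that defines it. At most a $\theta_0/2$ fraction of the gates is abandoned, and the out-degrees become bounded. Since the gadgets have bounded size, a small enough $\theta$ ensures that at most a further $\theta_0/2$ fraction of the gates fails.
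\qed
\end{proof}

\subsection{The reduction}

Fix $\rho$ and $b$ as in Theorem~\ref{thm:ppad}, and let $c=1+1/\rho$. Take a system with $n$ nodes and out-degrees $d_v\le D$, and parameters $\theta\in(0,1]$ and $\eta\le1/250$, where $1/\eta$ is an integer. Put
\[
\xi=\frac{\theta}{36(D+1)^2},\qquad
\frac1\delta=\Bigl\lceil\frac{81}{\xi\eta^2\min\{1,c-1\}}\Bigr\rceil,\qquad
T=\frac1{\delta^2},\qquad S=\frac n\eta .
\]
We describe a market with divisible populations, and then turn it into an instance.

The set $J$ of \emph{goods} consists of a good $g_v$ for each node, four \emph{coins} $h_1,\dots,h_4$, and \emph{tickets} $t_1,\dots,t_T$. There are $n+4$ \emph{types}. Each has a mass and a ranked list of \emph{bundles}.
\begin{itemize}
\item Type $v\in V$ has mass $1$. Its best bundle is $B_v=\{g_v,h_1,h_2\}\cup B'_v$, where $B'_v=\{g_w:w\in I(v)\}$. Next comes $B'_v$, if it is non-empty, and then $\emptyset$.
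\item Coin type $i\in\{1,\dots,4\}$ has mass $2S$. Its best bundle consists of the three coins other than $h_i$. Its only other bundle is $\emptyset$.
\end{itemize}
The total mass is $\mu=n+8S\le9n/\eta$. The \emph{supplies} are $\sigma(g_v)=d_v+1/2$, $\sigma(h_i)=S$ and $\sigma(t_\ell)=\delta\mu$.

An \emph{option} of a type is a pair $(B,\ell)$, where $B$ is one of its bundles and $1\le\ell\le T$. It uses the goods in $B\cup\{t_\ell\}$. Options are ranked first by bundle and then by $\ell$, with larger $\ell$ preferred. Each type also has a worst option $(\emptyset,0)$, which uses nothing and stands for being unmatched. Options of different types are regarded as distinct.

Choose a prime $r\ge(36cT/\delta)^2$. Choose an integer $K\ge\max\{14c|J|/\delta,\,(b+1)/\delta^2\}$ for which all $K\sigma(j)/c$ are integers. Both can be taken polynomial in $n$ and $1/\delta$. Within each type, give the at most $3T$ options $o\ne(\emptyset,0)$ distinct labels $\lambda(o)\in\mathbb{F}_r$.

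\medskip
\noindent{\bf Applicants:} For each type, of mass $m$, and each $(\alpha,\alpha')\in\mathbb{F}_r^2$, there are $mK$ applicants of that type with index $(\alpha,\alpha')$. Thus $|A|=\mu Kr^2$.

\noindent{\bf Posts:} The posts are the points of the plane $\mathbb{F}_r^2$.

\noindent{\bf Preferences of applicants:} For each option $o\ne(\emptyset,0)$ of its type, an applicant with index $(\alpha,\alpha')$ has edges to the $r$ points $(i,\ \alpha i+\alpha'+\lambda(o))$, $i\in\mathbb{F}_r$. We say that these edges \emph{carry} $o$. The lines of different options are parallel, so no edge is repeated. Edges are ranked by the options they carry, with ties broken arbitrarily.

\noindent{\bf Quotas and classifications of posts:} Every post has quota $|A|$. For each good $j$, it has a class of quota $K\sigma(j)/c$, which consists of its edges whose option uses $j$.

\medskip
An option uses at most six goods, so $\Delta\le7$. Let $M$ be any $\rho$-popular $((1+\delta)c,\,b)$-matching. Let $x_o$ be the number of applicants whose edge in $M$ carries $o$, divided by $Kr^2$; a last resort carries $(\emptyset,0)$. Then $\sum_ox_o=\mu$. Let $L(j)$ be the sum of $x_o$ over the options that use $j$. By the choice of $K$,
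\begin{equation}\label{eq:load}
L(j)\le(1+\delta)\sigma(j)+(b+1)/K\le(1+2\delta)\sigma(j).
\end{equation}
For prices $p(j)\ge0$ on the goods, let $p(o)$ and $p(B)$ be the total prices of the goods used. Let $\beta_o$ be the minimum of $1$ and the prices of all options better than $o$.

\begin{lemma}\label{lem:dual}
From $M$ one can compute in polynomial time prices $p\ge0$ such that
\begin{equation}\label{eq:dual}
\sum_jp(j)\sigma(j)+c\sum_ox_o(1-\beta_o)\le(1+\delta)\mu .
\end{equation}
\end{lemma}
\begin{proof}
Consider the linear program with a variable $y_{oo'}\ge0$ for each pair of options of one type with $o'$ better than $o$. It maximizes $\sum y_{oo'}$ subject to
\[
\sum_{o'}y_{oo'}\le x_o\quad\text{for all }o,\qquad\qquad
\sum_{o}\ \sum_{o'\text{ uses }j}y_{oo'}\le\sigma(j)/c\quad\text{for all }j.
\]
By duality, its value $W$ is the minimum over $p\ge0$ of $1/c$ times the left side of \eqref{eq:dual}. So it suffices to prove $W\le(1+\delta)\mu/c$. We do this by turning an optimal $y$ into a feasible matching.

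An applicant holding $o$ in $M$ puts the value $y_{oo'}/(r\,x_o)$ on each of its $r$ edges that carry $o'$, and the remainder on its last resort. This is a fractional matching with total value $WKr^2$ on improving edges.

Fix an option $o'$ of a type of mass $m$. Each of the $r^2$ non-vertical lines $\Lambda$ is the line of $o'$ for exactly $mK$ applicants. Let $f(\Lambda)\in[0,1]$ be the average, over these applicants, of the total value placed on $o'$. Let $\bar f$ be the mean of $f$. The option $o'$ places the value $mK\hat f(\omega)$ on the post $\omega$, where $\hat f(\omega)=\frac1r\sum_{\Lambda\ni\omega}f(\Lambda)$. The mean of $\hat f$ is also $\bar f$. Distinct lines share at most one point, so
\[
\sum_\omega\hat f(\omega)^2\le\frac1{r^2}\Bigl(\bigl(\textstyle\sum_\Lambda f(\Lambda)\bigr)^2+r\sum_\Lambda f(\Lambda)^2\Bigr)\le r^2\bar f^{\,2}+r .
\]
Hence $\sum_\omega(\hat f(\omega)-\bar f)^2\le r$, and $\sum_\omega|\hat f(\omega)-\bar f|\le r^{3/2}$ by the Cauchy--Schwarz inequality.

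We have $m\bar f=\sum_oy_{oo'}$, so all quotas would hold if each $\hat f$ were constant. The total excess over all classes is therefore at most $6\cdot3T\mu Kr^{3/2}$.

Apply Lemma~\ref{lem:kls} with weight $1$ on improving edges, weight $0$ on last resorts, and $Q(C)$ equal to the fractional load of $C$ rounded up. This adds at most $7$ to each load. Then unmatch one applicant for each unit of excess. We get a feasible matching $N$ with
\[
\frac{\phi(N,M)}{Kr^2}\ \ge\ W-\frac{18T\mu}{\sqrt r}-\frac{7|J|}{K}\ \ge\ W-\frac{\delta\mu}{c}.
\]
By \eqref{eq:share}, the left side is at most $\mu/c$.
\qed
\end{proof}

The tickets force these prices to be close to an equilibrium with income $1$. Call an option $(B,\ell)$ \emph{regular} if $p(B)\le1+\eta$ and every better bundle of its type costs at least $1-2\eta$. Put $U(j)=p(j)\bigl((1+2\delta)\sigma(j)-L(j)\bigr)$, which is non-negative by \eqref{eq:load}.

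\begin{lemma}\label{lem:approx}
The irregular options have total mass at most $\xi n$ under $x$, and $\sum_jU(j)\le\xi\eta n$.
\end{lemma}
\begin{proof}
Let $R=\sum_jp(j)\sigma(j)$. By \eqref{eq:dual}, $R\le2\mu$. Put $\tau_0=0$, $\tau_{T+1}=1$, and $\tau_\ell=\min\{1,p(t_\ell),\dots,p(t_T)\}$ for $1\le\ell\le T$. This sequence is non-decreasing. The cheapest ticket costs at most $R/(T\delta\mu)\le2\delta$, so $\tau_1\le2\delta$.

For $o=(B,\ell)$, let $s_o=\tau_{\ell+1}-\tau_\ell$. Keeping $B$ and taking a higher ticket gives a better option. Therefore
\[
\beta_o\le p(B)+\tau_{\ell+1}\le p(o)+s_o .
\]
By \eqref{eq:load}, each ticket is held by a mass of at most $2\delta\mu$. So the sum over $\ell\ge1$ telescopes, and $\sum_ox_os_o\le\mu\tau_1+2\delta\mu\le4\delta\mu$.

By the definition of $U$, we have $R=\sum_ox_op(o)+\sum_jU(j)-2\delta R$. Substitute this in \eqref{eq:dual}, use $\sum_ox_o=\mu$ and $2\delta R\le4\delta\mu$, and add $\sum_ox_os_o$. We obtain
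\[
\sum_ox_o\bigl(p(o)+s_o-\beta_o\bigr)+(c-1)\sum_ox_o(1-\beta_o)+\sum_jU(j)\ \le\ 9\delta\mu\ \le\ \xi\eta n\min\{1,c-1\}.
\]
Every term on the left is non-negative. This gives the bound on $\sum_jU(j)$. It also shows that, outside a mass of at most $\xi n$, we have $p(o)\le1+\eta$ and $\beta_o\ge1-\eta$. Such an option is regular, because any better bundle can be combined with a ticket of price at most $2\delta\le\eta$.
\qed
\end{proof}

\begin{lemma}\label{lem:coins}
The number $u=1-p(h_1)-p(h_2)$ lies in $[1/4,\,2/5]$.
\end{lemma}
\begin{proof}
Let $H=\sum_ip(h_i)$. Coin type $i$ has mass $2S$. Of this, at most $(1+2\delta)S$ holds coins and at most $\xi n$ is irregular. So this type has a regular option with bundle $\emptyset$, and $H-p(h_i)\ge1-2\eta$.

The mass of coin types that holds coins is at most $\frac43(1+\eta)S$, by \eqref{eq:load}. Its regular part pays at most $1+\eta$ per unit for coins. All other holders of coins have mass at most $2n=2\eta S$, and they pay at most $H$ per unit. Hence
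\[
SH\le\sum_ip(h_i)L(h_i)+\sum_iU(h_i)\le\tfrac43(1+\eta)^2S+2\eta SH+\eta S .
\]
As $\eta\le1/250$, this gives $H\le\frac43+7\eta$. Thus $p(h_i)\le\frac13+9\eta$ for all $i$, and $p(h_1)+p(h_2)\ge1-2\eta-p(h_3)\ge\frac23-11\eta$. So $\frac13-18\eta\le u\le\frac13+11\eta$.
\qed
\end{proof}

\begin{lemma}\label{lem:decode}
The vector $z_v=\min\{1,\,p(g_v)/u\}$ $8\eta$-satisfies all but at most $\theta n$ nodes.
\end{lemma}
\begin{proof}
Call $v$ \emph{clean} if the irregular options of type $v$ have mass at most $1/(8(D+1))$ and $U(g_v)\le\eta/4$. By Lemma~\ref{lem:approx}, at most $12(D+1)\xi n$ nodes are not clean. Note that $p(B_v)=1-u+p(g_v)+p(B'_v)$.

First, every clean node satisfies
\begin{equation}\label{eq:upper}
p(g_v)\le\max\{0,\,u-p(B'_v)\}+\eta .
\end{equation}
Otherwise $p(g_v)>\eta$ and $p(B_v)>1+\eta$. Then all options with bundle $B_v$ are irregular, so $L(g_v)\le d_v+1/8$. This gives $U(g_v)\ge\frac38p(g_v)>\eta/4$, a contradiction.

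Second, suppose that $v$, its out-neighbors, and their in-neighbors are all clean. We claim that
\begin{equation}\label{eq:lower}
p(g_v)\ge u-p(B'_v)-2\eta .
\end{equation}
Otherwise $p(B_v)<1-2\eta$, so every regular option of type $v$ has bundle $B_v$. For an out-neighbor $w$ of $v$, \eqref{eq:upper} and Lemma~\ref{lem:coins} give $p(B'_w)\le2(u+\eta)<1-2\eta$. So every regular option of type $w$ has bundle $B_w$ or $B'_w$, and both contain $g_v$. It follows that $L(g_v)\ge d_v+7/8$, which contradicts \eqref{eq:load}.

A node that is not clean violates the hypothesis of \eqref{eq:lower} for at most $D+3$ nodes $v$: itself, its in-neighbors, and the other in-neighbors of its out-neighbors. So both \eqref{eq:upper} and \eqref{eq:lower} hold for all but $36(D+1)^2\xi n=\theta n$ nodes. For these nodes, $p(g_v)/u$ is within $2\eta/u\le8\eta$ of $\max\{0,1-p(B'_v)/u\}$. Truncating the inputs at $1$ does not change this target, and truncating the output does not increase the error.
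\qed
\end{proof}

To finish the proof of Theorem~\ref{thm:ppad}, choose a constant $\eta$ with $8\eta\le\eta_0$. For part (i), take $D=n$ and $\theta=1/(2n)$. The instance has polynomial size, and every $(c,b)$-matching is a $((1+\delta)c,b)$-matching. Lemma~\ref{lem:decode} then satisfies all nodes. For part (ii), take the constants $D$ and $\theta$ from Lemma~\ref{lem:system}. Now $\delta$ does not depend on $n$, and $c'=(1+\delta)c$ is as required.

\subsection{The additive term}

We prove Theorem~\ref{thm:add}, with $\rho$, $c$ and $b$ as in its statement.

For part (i), choose an integer $q$ with $\lceil cq\rceil+b<2q$ and an integer $m>\rho$. Take $m+1$ groups of $K$ applicants, all with the strict list $p_1,\dots,p_m$. Each post has quota $|A|$. It also has a class of quota $q$ for every set that contains exactly $q$ applicants from each group. Assigning one whole group to a post is feasible.

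Let $M$ be a $(c,b)$-matching. Say that a group \emph{occupies} a post if at least $q$ of its members are assigned there. By the choice of $q$, each post is occupied by at most one group. Sort the groups by the best post they occupy, with those that occupy none last. Then group $i+1$ occupies none of $p_1,\dots,p_i$, so all but at most $mq$ of its members prefer $p_i$ to their outcome in $M$. Assigning group $i+1$ to $p_i$ for all $i\le m$ gives a feasible matching preferred by at least $m(K-mq)$ of the $(m+1)K$ applicants. For large $K$ this violates \eqref{eq:share}.

For part (ii) we use the clique construction of Chekuri and Khanna~\cite{CK04}. Let $k=\lceil c\rceil+b$, and take a graph with $n$ vertices and independence number $\alpha$. The vertices are the applicants, and there is one post, of quota $n$. Every clique with at most $k+1$ vertices is a class of quota $1$. The feasible matchings are then the independent sets. With one post, a largest feasible matching is always $1$-popular, and hence $\rho$-popular.

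Let $M$ be a $\rho$-popular $(c,b)$-matching. Comparing $M$ with a largest independent set gives $|M|\ge\alpha/\rho$. Since $M$ contains no clique on $k+1$ vertices, Ramsey's theorem gives $|M|\le(\alpha+1)^k$. For $\varepsilon=1/(k+2)$ and large $n$, the size of $M$ therefore distinguishes $\alpha\ge n^{1-\varepsilon}$ from $\alpha\le n^{\varepsilon}$. This distinction is \NP-hard for every fixed $\varepsilon\in(0,1/2)$~\cite{Zuc07}, which proves Theorem~\ref{thm:add}.

\end{document}
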